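\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{condSa}{Condition S1}
\newtheorem*{condLPa}{Condition LP1}
\newtheorem*{condGPa}{Condition GP1}
\newtheorem*{condSb}{Condition S2}
\newtheorem*{condLPb}{Condition LP2}
\newtheorem*{condGPb}{Condition GP2}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title{A short proof of the concentration rate theorems\\ for data-driven priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior centered at an estimator is convenient in high-dimensional problems, but it
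varies together with the likelihood, so the usual theory of posterior concentration
does not apply. Martin and Walker obtained general rates for three posteriors built
from such priors, one for known and two for unknown complexity. Here we prove all of
these results, under the original conditions, by a single short argument. The idea is
to dominate the likelihood ratio and the prior density by powers of one random
variable whose mean is at most four. Markov's inequality and Tonelli's theorem are the
only tools. The same argument repairs a step in the root-$n$ case and allows the
regularization parameter to depend on the data. An example shows that the permitted
range of that parameter cannot be enlarged.
\end{abstract}

\section{Introduction}
\label{S:intro}

When a parameter is high-dimensional, it is hard for a fixed prior to put enough mass
near every value that might be the true one. One remedy is to let the data say where
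the mass should go. The price is paid in the analysis: the prior and the likelihood are
now functions of the same observations, and both may be large on the same rare event.
How much work does it take to rule out the damage that this could cause?

Priors with a data-driven center were studied in Gaussian models by \citet{mw2014} and
\citet{mmw2017}; for the related theory of plug-in hyperparameters, see
\citet{donnet2018}. The general rate theorems are due to \citet{mw2019}. Their proof has
four lemmas. It treats the ordinary posterior and a first regularized posterior by
separate arguments, and then adapts the latter to a second regularization. The prior is
separated from the likelihood by H\"older's inequality, and two results are imported: a
likelihood ratio bound from \citet{ggv2000} and \citet{gv2007}, and a comparison of
R\'enyi divergences from \citet{erven2014}. Later work, e.g., \citet{martin2019} and
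\citet{tang2023}, quotes the theorems, and we know of no simpler proof of them. The
short arguments available for fractional posteriors
\citep{walker2001,zhang2006,bpy2019} assume a fixed prior. Information-theoretic bounds
\citep{esposito2021,khribch2024} do allow data-dependent measures, but applying them to
the posterior requires control of its dependence on the data, whereas the conditions
here concern the prior.

Let the data $X^n$, which need not be independent, have joint density $p_\theta^n$ with
respect to a measure $\mu$. Write $\prob$ and $\E$ for probability and expectation under
the true value $\theta^\star$. The likelihood is $L_n(\theta)=p_\theta^n(X^n)$, and the
likelihood ratio is $R(\theta)=L_n(\theta)/L_n(\theta^\star)$. With
$H^2(f_0,f_1)=1-\int(f_0f_1)^{1/2}\,d\mu$ the squared Hellinger distance, these
definitions give
\begin{equation}
\label{eq:moments}
\E R(\theta)\le 1 \quad\text{and}\quad
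\E\{R(\theta)^{1/2}\}=1-H^2(p_{\theta^\star}^n,p_\theta^n).
\end{equation}
As in \citet{mw2019}, a rate is a sequence $\eps_n\to0$ with $n\eps_n^2$ bounded away from
zero, and the goal is to show that the posterior mass of
\[
A_{M\eps_n}=\bigl\{\theta:\ 1-H^2(p_{\theta^\star}^n,p_\theta^n)<e^{-M^2n\eps_n^2}\bigr\}
\]
vanishes in expectation.

Two observations shorten the proof. First, the ordinary posterior is itself one of the
regularized posteriors, because with only one model the penalty on model weights
cancels. So the case of known complexity needs no proof of its own. Second, at a point
of $A_{M\eps_n}$ we have three moment bounds, the two in \eqref{eq:moments} and one for
the prior density. If the three variables are scaled to have mean at most one, then
their maximum controls the product of the tempered likelihood and the prior, whatever
the dependence between them. This one pointwise inequality replaces both uses of
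H\"older's inequality and the passage through R\'enyi divergences.

The remaining ingredients are borrowed, though proved here in full. Localizing the
normalizing constant near the sieve maximum likelihood estimator, and bounding one
regularized weight by the other, are ideas of \citet{mw2019}. Integrating a fractional
power of the likelihood ratio goes back to \citet{walker2001}, and the second-moment
bound on its logarithm is the simplest case of the argument for Lemma~8.1 of
\citet{ggv2000}. Bounding a product of powers by the largest base is a folklore device
of analysis. It is a crude form of the inequality of the means that underlies H\"older's
inequality \citep[Ch.~II]{hlp1952}.

Section~\ref{S:eb} states the conditions and the two theorems, and
Section~\ref{S:proofs} contains the whole proof. Section~\ref{S:examples} gives two
examples, not needed for the proof, that explain the choices made in it.
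Section~\ref{S:discuss} concludes, and the Appendix holds the calculations for the
examples.

\section{Empirical priors and their concentration rates}
\label{S:eb}

The conditions and theorems in this section are those of \citet{mw2019}, with some
constants renamed. As there, it is understood that the likelihood maximizers exist and
that all densities are jointly measurable in the data and the parameter. A posterior
may be defined arbitrarily when its normalizing constant is zero. The symbols $\lesssim$
and $\gtrsim$ denote inequalities that hold for all large $n$ up to a constant factor.

\subsection{Known complexity}
\label{SS:known}

Let $\Theta_n$ be a sieve and let $\hat\theta_n$ maximize $L_n$ over it. The empirical
prior $\Pi_n$ has a data-dependent density $\pi_n$ with respect to a nonrandom
$\sigma$-finite measure $\nu_n$ on $\Theta_n$, and the posterior is
\begin{equation}
\label{eq:post}
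\Pi^n(d\theta)\propto L_n(\theta)\,\Pi_n(d\theta).
\end{equation}
For a constant $d>0$, put
$\cL_n=\{\theta\in\Theta_n: L_n(\theta)\ge e^{-dn\eps_n^2}L_n(\hat\theta_n)\}$. Let
$K(\theta)=-\E\log R(\theta)$ be the Kullback--Leibler divergence and
$V(\theta)=\E\log^2R(\theta)$ the associated second moment. The three conditions ask that
the sieve approximate the truth, that the prior charge $\cL_n$, and that the prior not
move too much with the data.

\begin{condSa}
For all large $n$, some nonrandom $\theta^\dagger\in\Theta_n$ has
$\max\{K(\theta^\dagger),V(\theta^\dagger)\}\le n\eps_n^2$.
\end{condSa}

\begin{condLPa}
For some $C_1>0$, $\prob\{\Pi_n(\cL_n)<e^{-C_1n\eps_n^2}\}\to0$.
\end{condLPa}

\begin{condGPa}
For some $p>1$ and $C_3>0$,
\[
\int_{\Theta_n}\bigl[\E\{\pi_n(\theta)^p\}\bigr]^{1/p}\,\nu_n(d\theta)\le e^{C_3n\eps_n^2}.
\]
\end{condGPa}

\begin{thm}
\label{thm:one}
Assume Conditions S1, LP1, and GP1, and let $\Pi^n$ be as in \eqref{eq:post}. If
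$n\eps_n^2\to\infty$, then $\E\,\Pi^n(A_{M\eps_n})\to0$ for some constant $M>0$. If
$\eps_n=O(n^{-1/2})$, then $\E\,\Pi^n(A_{M_n\eps_n})\to0$ for every $M_n\to\infty$.
\end{thm}

\begin{proof}
Given in Section~\ref{S:proofs}.
\end{proof}

\subsection{Unknown complexity}
\label{SS:unknown}

Now let $S$ range over a finite set $\cS_n$ of models. Model $S$ has parameter space
$\Theta_{n,S}$, complexity $|S|$, likelihood maximizer $\hat\theta_{n,S}$, and nonrandom
prior probability $w_n(S)$. It carries an empirical prior $\Pi_{n,S}$, with density
$\pi_{n,S}$ with respect to a nonrandom $\sigma$-finite measure $\nu_{n,S}$. A parameter
is a pair $\theta=(S,\theta_S)$, so the sieve $\Theta_n$ is the disjoint union of the
$\Theta_{n,S}$, and the prior on it is $\Pi_n=\sum_Sw_n(S)\Pi_{n,S}$. Put
\[
\cL_{n,S}=\{\theta\in\Theta_{n,S}: L_n(\theta)\ge e^{-d|S|}L_n(\hat\theta_{n,S})\}.
\]

\begin{condSb}
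For all large $n$, some nonrandom $S^\dagger\in\cS_n$ and
$\theta^\dagger\in\Theta_{n,S^\dagger}$ have
$\max\{|S^\dagger|,K(\theta^\dagger),V(\theta^\dagger)\}\le n\eps_n^2$.
\end{condSb}

\begin{condLPb}
For some $C_1,C_2>0$,
\[
\delta_n:=\prob\{\Pi_{n,S^\dagger}(\cL_{n,S^\dagger})<e^{-C_1n\eps_n^2}\}\to0
\quad\text{and}\quad w_n(S^\dagger)\gtrsim e^{-C_2n\eps_n^2}.
\]
\end{condLPb}

\begin{condGPb}
For some $p>1$ and $C_3\ge0$,
\[
\sum_{S\in\cS_n}w_n(S)\int_{\Theta_{n,S}}\bigl[\E\{\pi_{n,S}(\theta)^p\}\bigr]^{1/p}\,
\nu_{n,S}(d\theta)\lesssim e^{C_3n\eps_n^2}.
\]
\end{condGPb}

\begin{remark}
In the arXiv version of \citet{mw2019}, the inequality inside the probability in LP2 is
printed the other way round. This is a misprint: their LP1 and their proof both use the
direction above, and the printed one would admit a prior with no mass anywhere near the
truth.
\end{remark}

Given $\alpha\in(0,1)$, the prior is regularized before it is updated. Type~1
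regularization divides $\Pi_n(d\theta)$ by $L_n(\theta)^{1-\alpha}$, and Type~2 divides
$w_n(S)$ by $L_n(\hat\theta_{n,S})^{1-\alpha}$. With $0/0$ read as $0$, the resulting
posteriors for $\theta=(S,\theta_S)$ are, respectively,
\begin{equation}
\label{eq:types}
\Pi^n(d\theta)\propto L_n(\theta)^\alpha\,\Pi_n(d\theta)
\quad\text{and}\quad
\Pi^n(d\theta)\propto\frac{L_n(\theta)}{L_n(\hat\theta_{n,S})^{1-\alpha}}\,\Pi_n(d\theta).
\end{equation}

\begin{thm}
\label{thm:two}
Assume Conditions S2, LP2, and GP2, with $n\eps_n^2\to\infty$, and let
$0<\alpha<1-p^{-1}$. Then, for some constant $M>0$, both posteriors in \eqref{eq:types}
satisfy $\E\,\Pi^n(A_{M\eps_n})\to0$.
\end{thm}

\begin{proof}
Given in Section~\ref{S:proofs}.
\end{proof}

\section{Proofs}
\label{S:proofs}

\subsection{A common form for the three posteriors}

Write $t=n\eps_n^2$. Section~\ref{SS:known} is the case of Section~\ref{SS:unknown} with a
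single model, of weight one and nominal complexity $|S|=t$. Indeed, S1, LP1, and GP1 then
give S2, LP2, and GP2, and the Type~2 posterior equals \eqref{eq:post} for every
$\alpha$. We may therefore work in the setting of Section~\ref{SS:unknown}, with
$0<\alpha<1-p^{-1}$, provided that we do not assume $t\to\infty$.

On $\Theta_{n,S}$, put $\hat R=R(\hat\theta_{n,S})$, $\pi=w_n(S)\pi_{n,S}$, and
$\nu=\nu_{n,S}$. Then $\Pi_n$ has $\nu$-density $\pi$, and GP2 says that
$g(\theta)=[\E\{\pi(\theta)^p\}]^{1/p}$ satisfies $\int g\,d\nu\lesssim e^{C_3t}$. Each
posterior has the form $\Pi^n(d\theta)\propto W(\theta)\,\Pi_n(d\theta)$ with
\begin{equation}
\label{eq:sandwich}
R/\hat R^{1-\alpha}\le W\le R^\alpha.
\end{equation}
The two ends of \eqref{eq:sandwich} are the Type~2 and Type~1 weights, and they are in
this order because $R\le\hat R$.

\subsection{Proof of Theorems~\ref{thm:one} and \ref{thm:two}}

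Let $k=\min\{\alpha,\,1-p^{-1}-\alpha\}>0$, let $M>0$, and write
$A=A_{M\eps_n}\cap\Theta_n$. Fix $\theta\in A$ with $0<g(\theta)<\infty$ and, suppressing
$\theta$, define
\[
Z=\max\bigl\{1,\ R,\ e^{M^2t}R^{1/2},\ (\pi/g)^p\bigr\}.
\]
By \eqref{eq:moments} and the definitions of $A$ and $g$, each entry has mean at most one,
so $\E Z\le4$. Since $k\le\alpha$, $\alpha+k+p^{-1}\le1$, and $Z\ge1$,
\begin{equation}
\label{eq:key}
R^\alpha\pi=(R^{1/2})^{2k}\,R^{\alpha-k}\,\pi
\le(e^{-M^2t}Z)^{2k}\,Z^{\alpha-k}\,gZ^{1/p}
\le e^{-2kM^2t}\,gZ.
\end{equation}
Hence $\E(W\pi)\le4e^{-2kM^2t}g$. This also holds when $g=\infty$, and when $g=0$, for then
$\pi=0$ almost surely. By Tonelli's theorem and GP2,
\begin{equation}
\label{eq:num}
\E\int_AW\,d\Pi_n\lesssim e^{(C_3-2kM^2)t}.
\end{equation}

Next, let $\Omega$ be the event that $R(\theta^\dagger)\ge e^{-Mt}$ and
$\Pi_{n,S^\dagger}(\cL_{n,S^\dagger})\ge e^{-C_1t}$. By S2, $\log^2R(\theta^\dagger)$ has
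mean at most $t$, so Markov's inequality gives $\prob(\Omega^c)\le(M^2t)^{-1}+\delta_n$. On
$\Omega$, by \eqref{eq:sandwich} and $|S^\dagger|\le t$, every point of
$\cL_{n,S^\dagger}$ has
\[
W\ge e^{-dt}\hat R^\alpha\ge e^{-dt}R(\theta^\dagger)^\alpha\ge e^{-(d+M)t}.
\]
With the bound on $w_n(S^\dagger)$ in LP2, it follows that
$\int W\,d\Pi_n\gtrsim e^{-(C_1+C_2+d+M)t}$ on $\Omega$. Divide \eqref{eq:num} by this
nonrandom lower bound, and use $\Pi^n(A)\le1$ on $\Omega^c$, to get
\begin{equation}
\label{eq:final}
\E\,\Pi^n(A)\lesssim e^{-(2kM^2-M-B)t}+\frac1{M^2t}+\delta_n,
\qquad B=C_1+C_2+C_3+d.
\end{equation}
Neither the implied constant nor the range of $n$ depends on $M$.

If $t\to\infty$, then the right side vanishes for any fixed $M$ with $2kM^2>M+B$. This
proves Theorem~\ref{thm:two} and the first claim of Theorem~\ref{thm:one}. Since $t$ is
bounded away from zero, the right side also vanishes whenever $M=M_n\to\infty$, which
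proves the second claim. \qed

\begin{remark}
\label{re:alpha}
Neither $Z$ nor $\Omega$ involves $\alpha$, and \eqref{eq:key} is a pointwise inequality
that needs only $k\le\alpha\le1-p^{-1}-k$ for a fixed $k>0$. So the same proof gives
Theorem~\ref{thm:two} when $\alpha$ is any measurable function of the data with values in
a fixed compact subset of $(0,1-p^{-1})$. For data-driven tempering in parametric models
with a fixed prior, see \citet{ray2026}.
\end{remark}

\section{Examples}
\label{S:examples}

\subsection{A normal mean at the root-$n$ rate}

The threshold for $R(\theta^\dagger)$ in $\Omega$ was made to depend on $M$. The original
proof instead deduces from S1 that $\prob\{R(\hat\theta_n)<e^{-cn\eps_n^2}\}\to0$ for a
fixed $c$, and uses this for both claims of Theorem~\ref{thm:one}. That deduction is valid
when $n\eps_n^2\to\infty$, but not when $n\eps_n^2$ is bounded.

\begin{prop}
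\label{prop:normal}
Let $X_1,\ldots,X_n$ be iid $\nm(\theta,1)$, with $\theta^\star=0$,
$\Theta_n=[\frac12n^{-1/2},\infty)$, and $\eps_n=n^{-1/2}$. Then S1 holds but, for each
$c>0$, $\prob\{R(\hat\theta_n)<e^{-cn\eps_n^2}\}$ is bounded away from zero.
\end{prop}

\begin{proof}
Deferred to the Appendix.
\end{proof}

\subsection{Independent coin tosses}

The restriction on $\alpha$ entered only through the sum of the exponents in
\eqref{eq:key}. Crude as that inequality looks, it gives the exact range. Let
$X_1,\ldots,X_n$ be independent Bernoulli variables with means $\theta_1,\ldots,\theta_n$,
and let $\theta^\star=(\frac12,\ldots,\frac12)$. Model $0$ is $\{\theta^\star\}$, of
complexity zero, with the unit point mass as both prior and dominating measure. Model $1$
is $[0,1]^n$ with Lebesgue measure, and its prior is uniform on the cube $Q(X^n)$, where
\[
Q(x)=\{\theta\in[0,1]^n:\ \max\nolimits_i|\theta_i-x_i|\le\eta\},\qquad\eta=(2n)^{-1}.
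\]
Given $p>1$, choose the weights so that $w_n(1)/w_n(0)=2^{-n(1-1/p)}$.

\begin{prop}
\label{prop:coins}
For any rate $\eps_n$, Conditions S2, LP2, and GP2 hold with this $p$. However, if
$1-p^{-1}\le\alpha<1$, then for every $M>0$ both posteriors in \eqref{eq:types} have
$\Pi^n(A_{M\eps_n})\ge\frac13$ for all large $n$ and all data.
\end{prop}

\begin{proof}
Deferred to the Appendix.
\end{proof}

\section{Conclusion}
\label{S:discuss}

The rate theorems for empirical priors come down to a count of exponents. The variable
$Z$ has bounded mean, so there is a total power of one to spend. The likelihood takes
$\alpha$, the dependence of the prior on the data takes $p^{-1}$, and any positive
remainder buys exponential decay on $A_{M\eps_n}$. Proposition~\ref{prop:coins} shows that
concentration can fail when nothing remains. The form of the regularization plays no part
beyond \eqref{eq:sandwich}, so the bound \eqref{eq:final} applies equally to any weight
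lying between the two types.

\appendix

\section{Calculations for the examples}

\subsection{Proof of Proposition~\ref{prop:normal}}

Take $\theta^\dagger=\frac12n^{-1/2}$ and let $U=n^{-1/2}\sum_iX_i\sim\nm(0,1)$. Then
$\log R(\theta^\dagger)=\frac12U-\frac18$, so $K(\theta^\dagger)=\frac18$ and
$V(\theta^\dagger)=\frac{17}{64}$. Both are below $n\eps_n^2=1$, which gives S1. The event
$U<\frac14-2c$ has a positive probability that does not depend on $n$. On it, the sample
mean lies to the left of $\Theta_n$, so $\hat\theta_n=\theta^\dagger$ and
$R(\hat\theta_n)<e^{-c}$. \qed

\subsection{Proof of Proposition~\ref{prop:coins}}

Let $n\ge8$. Conditions S2 and LP2 hold with $S^\dagger=0$ and
$\theta^\dagger=\theta^\star$, because $\Pi_{n,0}(\cL_{n,0})=1$ and $w_n(0)\ge\frac12$. The
$2^n$ cubes $Q(x)$, $x\in\{0,1\}^n$, are disjoint and have volume $\eta^n$. The function
$[\E\{\pi_{n,1}(\theta)^p\}]^{1/p}$ equals $2^{-n/p}\eta^{-n}$ on their union and zero
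elsewhere. So the sum in GP2 is $w_n(0)+w_n(1)2^{n(1-1/p)}=2w_n(0)\le2$.

On model $0$ we have $W=1$. On model $1$ we have $\hat R=2^n$, and
$R/\hat R\ge(1-\eta)^n\ge\frac12$ throughout $Q(X^n)$, so $W\ge\frac12\,2^{n\alpha}$ there by
\eqref{eq:sandwich}. The posterior odds of model $1$ are thus at least
$\frac12\,2^{n(\alpha-1+1/p)}\ge\frac12$, and $Q(X^n)$ has posterior mass at least
$\frac13$. Finally, every $\theta\in Q(X^n)$ satisfies
\[
1-H^2(p_{\theta^\star}^n,p_\theta^n)
=\prod_{i=1}^n\frac{\theta_i^{1/2}+(1-\theta_i)^{1/2}}{2^{1/2}}
\le\Bigl(\frac{1+\eta^{1/2}}{2^{1/2}}\Bigr)^n\le0.9^n.
\]
Since $\eps_n\to0$, it follows that $Q(X^n)\subseteq A_{M\eps_n}$ for all large $n$. \qed

\end{document}
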